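# Inference for Low-Rank Regression under an Unknown Error Law: The Fisher Bound and Faster than Root-N Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Tucker tensor regression with Kronecker covariance, Ke, Song, Zhao and Wang (2026) obtained Wald intervals for a linear functional with asymptotic variance $\sigma^2\phi^2/N$, where $\phi$ is the norm of the covariance-weighted tangent projection of the loading. We show that this variance can be reduced for every non-Gaussian error law, without knowing the law. A single estimator is asymptotically normal under every law of finite variance, with $\sigma^2$ replaced by the inverse Fisher information. For log-concave errors, the optimal interval length is determined by the Hellinger modulus evaluated at $\mathrm{df}/N$, where $\mathrm{df}$ is the dimension of the model. Under uniform errors it is $\phi\sqrt{\mathrm{df}}/N$, in place of $\phi/\sqrt N$. Neither the errors nor the covariates need be symmetric, and for bounded ranks $N/\mathrm{df}$ may diverge arbitrarily slowly. We prove matching local lower bounds and give extensions to errors without moments and to weak signals.

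*Key words and phrases:* Adaptive estimation; Fisher information; Hellinger modulus; Irregular errors; Tucker tensor regression.

## 1. Introduction

Low-rank structure makes regression on matrices and tensors possible with far fewer observations than coefficients. We study the model
$$y_i=\langle \mathcal X_i,\mathcal T^*\rangle+\varepsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$
where $\mathcal T^*\in\mathbb R^{p_1\times\cdots\times p_K}$ has known Tucker rank $\boldsymbol r=(r_1,\dots,r_K)$. The covariates have an unknown Kronecker covariance $\Sigma$, and the errors have an unknown law $F$. The target is $\Delta=\langle\mathcal A,\mathcal T^*\rangle$ for a given loading $\mathcal A$.

Ke et al. (2026, Theorem 2 and Corollary 1) give a one-step estimator of $\Delta$ that is asymptotically normal with variance $\sigma^2\phi^2/N$. Here $\sigma^2$ is the error variance and $\phi=\|\Phi(\mathcal A)\|_\Sigma$ is the norm of their projection-adjusted loading. Their limit theorem allows any sub-Gaussian $F$, but their lower bound concerns Gaussian errors. This leaves open how short a valid interval can be under other laws. We show that their variance is optimal only in the Gaussian case, and that for some bounded errors the rate improves by a polynomial factor.

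### 1.1 Related work

Debiasing followed by projection gives normal limits for linear forms in matrix completion (Xia and Yuan, 2021), tensor completion (Ma and Xia, 2024) and tensor regression (Xu, Chen and Han, 2025). Like that of Ke et al. (2026), these corrections are linear in the residuals, so their variances involve $\sigma^2$. Li, Simchi-Levi and Sun (2026) study efficiency in low-rank models with a specified score. Montanari, Ruan and Yan (2018) adapt to an unknown noise density in matrix denoising, where the goal is estimation.

Adaptation to the Fisher bound in fixed dimension is classical (Stone, 1975; Bickel, 1982). Recent approaches use smoothing (Gupta, Lee and Price, 2023) or score matching (Feng et al., 2026). Faster rates under irregular errors are studied by Kao, Xu and Zhang (2024), Yi and Neykov (2024) and Compton and Valiant (2025). Closest on this side, Compton and Schramm (2026) estimate an unstructured regression vector under unknown symmetric log-concave errors, and prove a lower bound through the Hellinger modulus. Inference in (1.1) also requires control of the biases caused by a nonlinear score and by the curvature of the parameter space. Both must be negligible on a scale $\sqrt{\mathrm{df}}$ times smaller than the estimation error.

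We borrow three devices. Regressing added noise on noisy data is denoising score matching (Vincent, 2011). Our reconstruction of Tucker factors follows the importance sketching of Zhang et al. (2020). Independent blocks in multilinear expansions are used by Koltchinskii and Li (2023).

### 1.2 Contributions

1. We construct an estimator whose studentized error is asymptotically standard normal for every $F$ of finite variance, including skewed and discrete laws. Its variance is $\phi^2/\{NI(F)\}$ when the Fisher information $I(F)$ is finite, and $o(\phi^2/N)$ otherwise.
2. For every log-concave $F$, the same construction attains the rate given by the Hellinger modulus, with no logarithmic loss. A variant shows that irregular errors also weaken the requirements on the signal and the loading.
3. We prove a lower bound with the exact constant when $I(F)<\infty$. For log-concave errors, Gaussian designs and balanced dimensions with $\mathrm{df}\ge\lceil\log_2N\rceil^2$, we prove a lower bound of matching order.

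### 1.3 Organization and notation

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material below.

The order $K\ge2$ and the law $F$ are fixed, and everything else may vary with $N$. Constants $c,C$ depend only on $K$, $F$ and the constants in the assumptions. Tensors are identified with their vectorizations. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_4$ for the entrywise $\ell_4$ norm, and $\|\cdot\|_{L^4}$ for the moment norm. For matrices $B_1,\dots,B_K$, the Kronecker product $B_{-k}$ is ordered so that $\mathrm{Mat}_k(G\times_jB_j)=B_k\mathrm{Mat}_k(G)B_{-k}^\top$. Put $\bar r=\max_kr_k$, $r_*=\prod_kr_k$ and
$$\mathrm{df}=r_*+\sum_kr_k(p_k-r_k),\qquad T=\lceil\log_2N\rceil,\qquad d=\max(\mathrm{df},T^2).$$
Since $r_k^2\le r_*$, we have $p_kr_k\le d$. The smallest nonzero singular value among the unfoldings of $\mathcal T^*$ is $\lambda$. Finally, $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

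## 2. Score-adaptive projection and inference

### 2.1 General setup

With $\|X\|_\Sigma^2=\langle X,\Sigma X\rangle$, the geometric factor of Ke et al. (2026) can be written as
$$\phi=\sup\{\langle\mathcal A,X\rangle:\ X\text{ is tangent to the rank-}\boldsymbol r\text{ manifold at }\mathcal T^*,\ \|X\|_\Sigma\le1\}. \tag{2.1}$$

Let $M$ be a large tuning parameter and $n=\lfloor N/M\rfloor$. A *block* always means a set of observations not used before. From a first block of size $n$, compute a Kronecker covariance estimator $\widehat\Sigma$ and a pilot $\widetilde{\mathcal T}$. Set
$$Z_i=\widehat\Sigma^{-1/2}\mathcal X_i,\qquad A=\widehat\Sigma^{-1/2}\mathcal A,\qquad \Theta=\widehat\Sigma^{1/2}\mathcal T^*,\qquad\widetilde\Theta=\widehat\Sigma^{1/2}\widetilde{\mathcal T}.$$
Then $\Theta$ has rank $\boldsymbol r$, $y_i=\langle Z_i,\Theta\rangle+\varepsilon_i$ and $\Delta=\langle A,\Theta\rangle$.

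### 2.2 A tangent map built from independent blocks

Let $\widetilde U_k$ contain the leading $r_k$ left singular vectors of $\mathrm{Mat}_k(\widetilde\Theta)$. Let $O_k$ contain the leading $r_k$ right singular vectors of $\mathrm{Mat}_k(\widetilde\Theta\times_j\widetilde U_j^\top)$, and put $\widetilde V_k=\widetilde U_{-k}O_k$.

Write $\mathsf n(X;O)=X(O^\top X)^{-1}$. Given independent noisy copies $Y_0,\dots,Y_K$ of $\Theta$, define
$$\widehat B_k=\mathsf n\big(\mathrm{Mat}_k(Y_k)\widetilde V_k;\widetilde U_k\big),\qquad \widehat Q_k=\mathsf n\big(\mathrm{Mat}_k(Y_0\times_j\widetilde U_j^\top)^\top;O_k\big)$$
and the linear map
$$\Pi X=X\times_k\widehat B_k\widetilde U_k^\top+\sum_k\mathrm{Mat}_k^{-1}\big\{(I-\widehat B_k\widetilde U_k^\top)\mathrm{Mat}_k(X)\widetilde V_k\widehat Q_k^\top\widehat B_{-k}^\top\big\}. \tag{2.2}$$
It has rank at most $(K+1)d$, and its adjoint is denoted by $\Pi^*$. It approximates the tangent projection in such a way that $\Theta-\Pi\Theta$ is a sum of products of independent errors.

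### 2.3 Learning the score

Let $\zeta$ have density $e^{-|x|}/2$, and let $\zeta'$ be independent with density proportional to $\{\sin(x/4)/x\}^4$. Attach to each observation an independent copy $(\eta_i,\ell_i)$ of $(\eta,\ell)=(\zeta+\zeta',\operatorname{sign}\zeta)$. Let $\mathcal F$ be the class of step functions on $\mathbb R$ with at most $4T$ cells.

Given a current estimate $\Theta'$, a *score fit at level $\tau$ with block size $m$* uses the residuals
$$R_i=y_i-\langle Z_i,\Theta'\rangle+s\eta_i,\qquad s=M^3\sqrt d\,\tau.$$
Take two blocks of size $m$, with empirical means $P_m$ and $P_m'$. On the first, let $\varphi\in\mathcal F$ be a least squares fit of $\ell_i$ on $R_i$, equal to zero on empty cells. Set
$$\widehat J=s^{-2}P_m\varphi(R)^2,\qquad \psi=\frac{s\varphi}{P'_m\{\ell\varphi(R)\}}.$$
A further block of size $m'$ then gives a *copy*
$$Y=\Theta'+\frac1{m'}\sum_i\psi(R_i)Z_i. \tag{2.3}$$

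**Algorithm 1** (Score-adaptive debiased estimate).

1. Compute $\widehat\Sigma$, $\widetilde\Theta$ and the bases of Section 2.2.
2. With $\Theta'=\widetilde\Theta$, $s=0$ and $\psi(x)=x$, form copies $Y,Y_0,\dots,Y_K$ on blocks of size $n$. Set $\Theta'=\Pi Y$ and $\tau=\tau_0:=M/\sqrt n$.
3. For $j=T,T-1,\dots,1$, fit a score at level $\tau$ with block size $m_j=\lfloor n/j^2\rfloor$. Accept the round if $m_j\widehat J\tau^2\ge M^2j^2$. On acceptance, form $Y,Y_0,\dots,Y_K$ on blocks of size $m_j$ and replace $(\Theta',\tau)$ by $(\Pi Y,\tau/2)$.
4. Fit a score at level $2\tau$ with block size $n$. Form $Y_0,\dots,Y_K$ on blocks of size $n$, and $Y$ on all $N'$ remaining observations. With an independent $\xi_0\sim N(0,1)$, return
$$\widehat\Delta=\langle A,\Pi Y\rangle+\frac{\tau}{M^2}\|\Pi^*A\|_F\,\xi_0,\qquad \widehat{\mathrm{se}}=\widehat\tau\,\|\Pi^*A\|_F,\qquad \widehat\tau^2=\frac1{N'\widehat J}+\frac{\tau^2}{M^4}.$$

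Here $N'=N\{1-O(1/M)\}$. Inverses that do not exist may be assigned arbitrarily. The step fits can be found by dynamic programming, so Steps 2–4 take polynomial time.

**Remark 1.** The term $\xi_0$ keeps the standard error above the bias when $F$ is very irregular. It is asymptotically negligible when $I(F)<\infty$.

## 3. Theoretical analysis

### 3.1 Asymptotic normality and interval length

**Assumption 1** (Noise). The errors are i.i.d. from $F$ and independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 2** (Design). The covariates are i.i.d., with $\mathcal X_i=\mathcal S_i\times_k\mathbf L_k$. The entries of $\mathcal S_i$ are i.i.d. with mean zero, variance one and bounded sub-Gaussian parameter. The eigenvalues of $\Sigma$ lie in $[c,C]$.

**Assumption 3** (Preliminary estimators). $\|\widehat\Sigma-\Sigma\|=O_p(n^{-1/2})$ and $\|\widetilde{\mathcal T}-\mathcal T^*\|_F=o_p(\lambda\wedge1)$.

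**Assumption 4** (Sample size and signal). $d/N\to0$ and $\bar r\sqrt{d/N}/\lambda\to0$.

Let $U_k^*$ be orthonormal Tucker factors of $\mathcal T^*$, and define
$$\mathfrak a(\nu)=\sum_{\emptyset\ne S\subset\{1,\dots,K\}}\nu^{\max(|S|-1,1)}\,\|\mathcal A\times_{k\notin S}U_k^{*\top}\|_F .$$

**Assumption 5** (Nondegenerate loading). $\phi>0$ and $\mathfrak a(\sqrt{\bar r/N}/\lambda)/\phi\to0$.

Assumption 2 is the design of Ke et al. (2026). They take $\lambda\ge c$. In that case Assumption 3 asks for the preliminary rates of their Theorem 2, and Assumption 4 holds when $N\gg\bar r^2d$.

Assumption 5 is a deterministic replacement for their alignment and plug-in conditions. We do not claim that it is implied by them. Given Assumption 4, it holds whenever $\phi\ge c\|\mathcal A\|_F/\sqrt d$. It also holds for an entry of an incoherent tensor of bounded rank with $p_k\asymp p$ and $\phi\asymp p^{-(K-1)/2}$, because the norm indexed by $S$ is then $O(p^{-(K-|S|)/2})$.

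Let $\omega_N\to0$ be the sum of the three ratios in Assumptions 4 and 5. When $F$ has a log-concave density $f$, define $H$ and $s_N>0$ by
$$H(s)=\int\big\{\sqrt{f(x-s)}-\sqrt{f(x)}\big\}^2dx,\qquad H(s_N)=d/N.$$

**Theorem 1** (Adaptive Wald inference). *Let Assumptions 1–5 hold, and let $M\to\infty$ with $M\le\log(1/\omega_N)$. Then:*

*(a) $(\widehat\Delta-\Delta)/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1)$.*

*(b) $N\,\widehat{\mathrm{se}}^2/\phi^2\xrightarrow{p}1/I(F)$, where $1/\infty=0$.*

*(c) If $F$ is log-concave, then $\widehat{\mathrm{se}}\le M^5\phi\,s_N/\sqrt d$ with probability tending to one.*

The factor $M$ may diverge arbitrarily slowly. At a fixed confidence level it can be held constant.

**Corollary 1** (Length up to a constant). *Let $F$ be log-concave, and let Assumptions 1–5 hold for every sequence $M$ allowed in Theorem 1. For each $\alpha\in(0,1)$ there are constants $M$ and $C_\alpha$ with the following property. For large $N$, with probability at least $1-\alpha$, the interval $\widehat\Delta\pm z_{\alpha/4}\widehat{\mathrm{se}}$ contains $\Delta$ and has length at most $C_\alpha\phi s_N/\sqrt d$.*

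**Comparison with linear debiasing.** The inequality $1/I(F)\le\sigma^2$ is strict unless $F$ is Gaussian. Thus Theorem 1 matches the variance of Ke et al. (2026) for Gaussian errors and improves it for every other law. The table shows what replaces their factor $\sigma/\sqrt N$.

| Centered error law | Order of $H(s)$ | Standard error divided by $\phi$ |
|---|---|---|
| Finite Fisher information | $s^2$ | $\{NI(F)\}^{-1/2}$ |
| Triangular | $s^2\log(1/s)$ | order $\{N\log(N/d)\}^{-1/2}$ |
| Beta$(a,a)$, $1<a<2$ | $s^a$ | order $d^{-1/2}(d/N)^{1/a}$ |
| Uniform or exponential | $s$ | order $\sqrt d/N$ |

### 3.2 Heavy tails and weak signals

Only Step 2 uses the error variance. Replacing that step extends the result in two directions.

**Theorem 2** (Extensions). *Let Assumption 2 hold, with i.i.d. errors independent of the covariates. Suppose $\|\widehat\Sigma-\Sigma\|=O_p(n^{-1/2})$ and $\|\widetilde{\mathcal T}-\mathcal T^*\|_F=O_p(\sqrt{d/n})$. Consider either of two cases:*

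*(i) $F$ is arbitrary, with no moment condition, and $\varrho_N=\sqrt{d/N}$;*

*(ii) $F$ is log-concave and $\varrho_N=s_N$.*

*Suppose that*
$$\omega_N:=\frac dN+\Big(1+\frac{\bar r}\lambda\Big)\varrho_N\log N+\frac{\mathfrak a\big(\sqrt{\bar r/d}\,\varrho_N/\lambda\big)}{\phi}\to0,$$
*and let $M\to\infty$ with $M\le\log(1/\omega_N)$. With the initialization given for each case in Section S5, which uses no further knowledge of $F$, conclusions (a)–(c) of Theorem 1 hold.*

**Remark 2.** For uniform errors and bounded ranks, the signal condition in case (ii) is $\lambda\gg d\log N/N$. The signal may therefore be much smaller than the pilot error $\sqrt{d/n}$. This case uses best rank-$\boldsymbol r$ approximations, so we claim polynomial time for it only when $K=2$.

### 3.3 Local optimality

Let $\mathcal U(\rho)$ be the set of tensors of rank at most $\boldsymbol r$ with $\|\mathcal T-\mathcal T^*\|_\Sigma\le\rho$. Below, $\check\Delta$ ranges over all estimators, including those that know $F$ and $\Sigma$.

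**Theorem 3** (Local lower bounds). *Let Assumption 2 hold, with i.i.d. errors independent of the covariates.*

*(a) If $I(F)<\infty$ and Assumptions 4 and 5 hold, then for every $z>0$,*
$$\liminf_N\inf_{\check\Delta}\sup_{\mathcal T\in\mathcal U(\sqrt{d/N})}\mathbb P_{\mathcal T}\Big\{|\check\Delta-\langle\mathcal A,\mathcal T\rangle|>\frac{z\phi}{\sqrt{NI(F)}}\Big\}\ge\mathbb P\{|N(0,1)|>z\}.$$

*(b) Let $F$ be log-concave and the design Gaussian. Suppose that $p_k\asymp p_1$ and $r_k\asymp r_1$ for all $k$, that $T^2\le\mathrm{df}=o(N)$, and that $\phi>0$. For each $\beta\in(0,1)$ there is $c_\beta>0$ such that*
$$\liminf_N\inf_{\check\Delta}\sup_{\mathcal T\in\mathcal U(s_N)}\mathbb P_{\mathcal T}\Big\{|\check\Delta-\langle\mathcal A,\mathcal T\rangle|>c_\beta\frac{\phi s_N}{\sqrt d}\Big\}\ge1-\beta.$$

Applied to the midpoint of an interval, these bounds show that the constant in Theorem 1(b) and the order in Corollary 1 cannot be improved. Under uniform errors, a single unknown coefficient is estimable at rate $1/N$. The remaining parameters therefore cost a factor of order $\sqrt{\mathrm{df}}$, which has no counterpart when $I(F)<\infty$.

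**Remark 3.** Suppose $\|\mathcal A\|_F\sqrt{d/N}=o(\lambda\phi)$. By Wedin's theorem, $\lambda$ and $\phi$ then vary by factors $1+o(1)$ over these neighborhoods. Theorem 1 holds along arbitrary parameter sequences, so it is uniform over them whenever Assumption 3 is.

## 4. Conclusion

The geometry of the model enters the optimal interval through $\phi$. The error law enters through $I(F)$ or $s_N$, and it need not be known. We have not determined the exact constant when $I(F)=\infty$, and the lower bound in that case is proved for Gaussian designs. The procedure is randomized, its tuning is asymptotic, and no numerical study is reported.

## Supplementary Material

### S1. Conventions

Every fixed power of $M$ is negligible against every negative power of $\omega_N$. We condition on the first block and work on an event, of probability tending to one, on which
$$Z_i=\Gamma\mathcal S_i,\qquad\|\Gamma\Gamma^\top-I\|\le\sqrt{M/n}\le M^{-3}d^{-1/2},\qquad\|\widetilde\Theta-\Theta\|_F=o(\lambda\wedge1).$$
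The last condition is not used in Sections S3 and S4. Each lemma is applied conditionally on earlier blocks, with constants that do not depend on them.

Let $\mathbb T$ be the tangent space at $\Theta$. By (2.1), $\|P_{\mathbb T}A\|_F=\{1+o(1)\}\phi$. Whitening changes $\lambda$ by a bounded factor. The same holds for each norm in $\mathfrak a$, because it is the norm of the target functional on a subspace that whitening maps to its counterpart.

For $d^{-1/4}\le\theta\le1$, call $\Theta'$ *$(\tau,\theta)$-accurate* if $g=\Gamma^\top(\Theta-\Theta')$ satisfies
$$\|g\|_F\le\sqrt d\,\tau,\qquad\|g\|_4\le\theta\sqrt d\,\tau.$$
The $\ell_4$ bound will control the bias of a nonlinear score under a skewed design.

Call a random array $E$ *$u$-flat* if $\|\langle X,E\rangle\|_{L^4}\le u\|X\|_F$ for every fixed $X$. Applying this to the rows of a linear map $\mathsf L$, and using Minkowski's inequality for the first bound, gives
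$$\big\|\|\mathsf LE\|_F\big\|_{L^4}\le u\|\mathsf L\|_F,\qquad\mathbb E\|\mathsf LE\|_4^4\le u^4\|\mathsf L\|^2\|\mathsf L\|_F^2. \tag{S.1}$$

### S2. The tangent map

**Lemma 1.** *Let $Y_l=\Theta+E_l$, $0\le l\le K$, where the $E_l$ are independent and $u$-flat, and $\bar r\sqrt d\,u=o(\lambda)$. Put $\nu=\sqrt{\bar r}\,u/\lambda$ and $e=\Theta-\Pi\Theta$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\bar r^2du^2/\lambda^2$ such that:*

*(a) $\mathbb E1_{\mathcal G}\|e\|_F^2\le Cdu^2$ and $\mathbb E1_{\mathcal G}\|\Gamma^\top e\|_4^4\le Cdu^4$.*

*(b) $\langle A,e\rangle=O_p\{u\,\mathfrak a(\nu)\}$ and $\|\Pi^*A\|_F=\{1+o(1)\}\phi+O_p\{\mathfrak a(\nu)\}$.*

*(c) On $\mathcal G$, adding a tensor $b$ with $\|b\|_F=o(\lambda)$ to every $Y_l$ changes $e$ by at most $C\|b\|_F$, and the resulting $\Pi$ has norm at most $C$.*

*Proof. Noise-free quantities.* Write $\mathrm{Mat}_k(\Theta)=U_k\Lambda_kV_k^\top$ for the compact singular value decomposition. The truncation $\widetilde\Theta\times_k\widetilde U_k\widetilde U_k^\top$ is within $C\|\widetilde\Theta-\Theta\|_F$ of $\Theta$, and $\widetilde V_k$ spans the row space of its $k$th unfolding. By Wedin's theorem, the spans of $\widetilde U_k$ and $\widetilde V_k$ are within $o(1)$ of those of $U_k$ and $V_k$.

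Put $G=\Theta\times_k\widetilde U_k^\top$ and $D_k=\mathrm{Mat}_k(G)O_k$. Let $B_k,Q_k,\Pi_0$ be the values of $\widehat B_k,\widehat Q_k,\Pi$ when all $E_l=0$. Substitution gives $\Theta=G\times_kB_k$ and
$$D_k=(\widetilde U_k^\top U_k)\Lambda_k(V_k^\top\widetilde V_k),\quad B_k=U_k(\widetilde U_k^\top U_k)^{-1},\quad B_{-k}Q_k=V_k(\widetilde V_k^\top V_k)^{-1}.$$
Hence $\|D_k^{-1}\|\le C/\lambda$ and $\|B_k\|,\|Q_k\|\le2$. The tangent projection is
$$P_{\mathbb T}X=X\times_kU_kU_k^\top+\sum_k\mathrm{Mat}_k^{-1}\{(I-U_kU_k^\top)\mathrm{Mat}_k(X)V_kV_k^\top\}. \tag{S.2}$$
Comparison with (2.2) shows that $\Pi_0$ has range in $\mathbb T$ and $\|\Pi_0-P_{\mathbb T}\|=o(1)$. Thus $\Pi_0^*A=\Pi_0^*P_{\mathbb T}A$ has norm $\{1+o(1)\}\phi$.

*Factor errors.* Let $W_k=(\widehat B_k-B_k)D_k$ and $W_k'=(\widehat Q_k-Q_k)D_k^\top$. With $E=\mathrm{Mat}_k(E_k)\widetilde V_k$, the equation $\widehat B_k(D_k+\widetilde U_k^\top E)=B_kD_k+E$ yields
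$$W_k=(I-B_k\widetilde U_k^\top)E-W_kD_k^{-1}\widetilde U_k^\top E. \tag{S.3}$$
The same identity holds for $W_k'$, with $(Q_k,O_k,D_k^\top)$ in place of $(B_k,\widetilde U_k,D_k)$ and $E=\mathrm{Mat}_k(E_0\times_j\widetilde U_j^\top)^\top$.

Each of these $2K$ matrices $E$ is $u$-flat and has at most $d$ entries. Let $\mathcal G$ be the intersection of the events $\|E\|_F\le c\lambda/\bar r$. Markov's inequality gives the stated probability. On its own event, $\|W_k\|_F\le C\|E\|_F$, so the last term of (S.3) has norm at most $C\|\widetilde U_k^\top E\|_F/\bar r$. By (S.1), its $L^4$ norm is at most $Cu$. The same applies to $W_k'$.

Set each $W_k$ and $W_k'$ to zero off its own event, which changes nothing on $\mathcal G$. They are then $Cu$-flat, and $W_1,\dots,W_K,(W_k')_{k\le K}$ are independent. For fixed $X$, (S.1) gives
$$\big\|\|X\times_k(W_kD_k^{-1})^\top\|_F\big\|_{L^4}\le C\nu\|X\|_F, \tag{S.4}$$
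and likewise for contraction with $W_k'D_k^{-\top}$.

*The remainder.* Expand $\Theta=G\times_k(\widehat B_k-W_kD_k^{-1})$. The first term of $\Pi\Theta$ is $G\times_k\widehat B_k$, and its $k$th summand has unfolding $-W_k\widehat Q_k^\top\widehat B_{-k}^\top$. Since $D_k^{-1}\mathrm{Mat}_k(G)=Q_k^\top$,
$$e=\sum_k\mathrm{Mat}_k^{-1}(W_kD_k^{-1}W_k'^\top\widehat B_{-k}^\top)+\sum_{|S|\ge2}(-1)^{|S|}\,G\times_{k\in S}W_kD_k^{-1}\times_{k\notin S}\widehat B_k. \tag{S.5}$$
In a term indexed by $S$, absorb $G$ into $Q_k$ for one $k\in S$. Every term is then one matrix $W_k$ multiplied by factors that are bounded and $C/\lambda$-Lipschitz in the $W$'s. This proves the first bound in (a). By (S.3), each $W$ is $C$-Lipschitz in its $E$ on $\|E\|_F\le2c\lambda$, which proves (c).

Put $a_S(X)=\|X\times_{k\notin S}B_k^\top\|_F$. In (S.5), expand each $\widehat B_j=B_j+W_jD_j^{-1}$. Conditioning successively, use flatness for the distinguished $W_k$ and (S.4) for every other random factor. This gives
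$$\|1_{\mathcal G}\langle X,e\rangle\|_{L^4}\le Cu\sum_{S\ne\emptyset}\nu^{\max(|S|-1,1)}a_S(X). \tag{S.6}$$
Taking $X=A$ proves the first part of (b).

Now let $X$ run over the columns $\Gamma_i$ of $\Gamma$. Then
$$\sum_ia_S(\Gamma_i)^4\le C\sum_ia_S(\Gamma_i)^2\le C\prod_{k\in S}p_k\prod_{k\notin S}r_k\le Cd^{|S|+1}.$$
Since $\nu^2d\le1$, we have $\nu^{4\max(|S|-1,1)}\le d^{-|S|}$. Summing the fourth powers of (S.6) completes (a).

Finally, expand $\Pi^*A-\Pi_0^*A$ in the $W$'s. Each term has some number $t\ge1$ of independent random factors. By (S.4), its $L^4$ norm is at most $C\nu^ta_S(A)$ for a nonempty $S$ with $|S|\le t+1$. This completes (b). ∎

**Lemma 2** (One update). *Let $Y,Y_0,\dots,Y_K$ be independent, each of the form $\Theta+b+\xi$ with a common fixed $b$ and a $\gamma$-flat $\xi$. Suppose $\gamma\le\tau$, $\bar r\sqrt d\,\tau=o(\lambda)$ and $\|b\|_F=o(\theta^2\sqrt d\,\tau)$. With probability at least $1-C\gamma^2/\tau^2$, the tensor $\Pi Y$ is $(\tau/2,\theta')$-accurate, where $\theta'=\max(d^{-1/4},\theta^2/2)$.*

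*Proof.* Apply Lemma 1 to the $Y_l-b$, and call their remainder $e^0$. On $\mathcal G$, part (c) shows that $\Theta-\Pi Y$ is within $C\|b\|_F$ of $e^0-\Pi\xi$. The map $\Pi$ is independent of $\xi$, has rank at most $Cd$, and is bounded on $\mathcal G$. By part (a), (S.1) and Markov's inequality, outside an event of probability $C\gamma^2/\tau^2$,
$$\|\Gamma^\top(e^0-\Pi\xi)\|_F\le\sqrt d\,\tau/4,\qquad\|\Gamma^\top(e^0-\Pi\xi)\|_4\le d^{1/4}\tau/4.$$
The term involving $b$ adds at most $\theta^2\sqrt d\,\tau/8$ to either norm. ∎

### S3. The fitted score

Let $f_s$ be the density of $\varepsilon+s\eta$, and put $w(u)=1+|u|/s$. The density $q$ of $\eta$ satisfies $q(x)\asymp(1+|x|)^{-4}$ and $|q'|\le q$. Therefore, for every $F$,
$$f_s(x-u)\le Cw(u)^4f_s(x),\qquad|f_s(x-u)-f_s(x)|\le C\frac{|u|}s\,w(u)^4f_s(x). \tag{S.7}$$

For bounded $\psi$, write $\|\psi\|_s^2=\int\psi^2f_s$ and $\mu(u)=\mathbb E\psi(\varepsilon+s\eta+u)$. Differentiating the Laplace density gives $s\mu'(u)=\mathbb E\{\ell\,\psi(\varepsilon+s\eta+u)\}$. Define
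$$J(s)=\sup_{0\ne\psi\in\mathcal F}\mu'(0)^2/\|\psi\|_s^2,$$
so that $s^2J(s)\le1$.

The Fourier transform of $q$ vanishes outside $[-1,1]$. Choose an even Schwartz function $\chi$ whose transform equals one on that interval, and set $\chi_s=s^{-1}\chi(\cdot/s)$. Then $\mu=\mu*\chi_s$. For $\psi\in\mathcal F$,
$$|\mu'(u)|+s|\mu''(u)|\le C\sqrt{J(s)}\,\|\psi\|_s\,w(u)^2. \tag{S.8}$$
The bound on $\mu'$ follows from (S.7) and translation invariance of $\mathcal F$. The bound on $\mu''$ then follows from $\mu''=\mu'*\chi_s'$.

**Lemma 3.** *Let $\Theta'$ be $(\tau,\theta)$-accurate. Fit a score at level $\tau$ with block size $m$, and put $J=J(s)$.*

*(a) With probability at least $1-1/N$,*
$$|\widehat J^{1/2}-J^{1/2}|\le CM^{-3}\{J^{1/2}+(m\tau^2)^{-1/2}\}.$$

*(b) Suppose $mJ\tau^2\ge1$. Outside an event of probability $1/N+C/(mJ\tau^2)$, the following holds conditionally on $\psi$. A copy from $m'\ge m$ observations equals $\Theta+b+\xi$, where $b$ is fixed and does not depend on $m'$,*
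$$\|b\|_F\le CM^{-3}\theta^2\sqrt d\,\tau,$$
*and $\xi$ is $C(m'J)^{-1/2}$-flat. For every unit $X$, the law of $\sqrt{m'J}\langle X,\xi\rangle$ is within Kolmogorov distance $CM^{-3}$ of $N(0,1)$.*

*Proof.* Put $\delta=\Theta-\Theta'$, $g=\Gamma^\top\delta$ and $U=\langle\mathcal S,g\rangle$. Then $R=\varepsilon+s\eta+U$, and $U/s$ is sub-Gaussian with parameter $CM^{-3}$. Let $P$ be the law of $(R,\ell)$. By (S.7) and (S.8), uniformly over $\psi\in\mathcal F$,
$$P\psi^2=\|\psi\|_s^2\{1+O(M^{-3})\},\qquad s^{-1}P\ell\psi=\mathbb E\mu'(U)=\mu'(0)+O(M^{-3}\sqrt J\|\psi\|_s).$$
Hence $D:=\sup_{\mathcal F}(P\ell\psi)^2/P\psi^2=s^2J\{1+O(M^{-3})\}$. The empirical counterpart of $D$ is $s^2\widehat J$.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-1/N$, they give $|\sqrt{P_m(B)}-\sqrt{P(B)}|\le C\sqrt{\log N/m}$ for every product $B$ of an interval and a sign. Put $\epsilon=C\sqrt{d/m}$, and let $\|\cdot\|_P$ be the $L^2(P)$ norm. Summing over cells by Cauchy–Schwarz, for $\psi\in\mathcal F$ with $|\psi|\le1$,
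$$\big|\|\psi\|_{P_m}-\|\psi\|_P\big|\le\epsilon,\qquad|(P_m-P)\ell\psi|\le\epsilon(\|\psi\|_P+\|\psi\|_{P_m}). \tag{S.9}$$

For a given partition, the ratio defining $D$ is maximized by the cellwise mean $\psi_0$ of $\ell$. This function satisfies $|\psi_0|\le1$ and $P\ell\psi_0=x^2$, where $x=\|\psi_0\|_P$. By (S.9),
$$x^2\le s\widehat J^{1/2}(x+\epsilon)+\epsilon(2x+\epsilon),$$
so $x\le s\widehat J^{1/2}+3\epsilon$. Taking the supremum and then exchanging $P$ and $P_m$ gives $|\sqrt D-s\widehat J^{1/2}|\le3\epsilon$. This proves (a).

For (b), part (a) and (S.9) show that $P\varphi^2$ and $P\ell\varphi$ both equal $s^2J\{1+O(M^{-3})\}$. Apply Chebyshev's inequality on the second block. Outside an event of probability $C/(mJ\tau^2)$, it gives $|P_m'\ell\varphi/P\ell\varphi-1|\le M^{-3}d^{-1/2}$. The normalized score then satisfies
$$\kappa:=\mathbb E\mu'(U)=1+O(M^{-3}d^{-1/2}),\qquad J\|\psi\|_s^2=1+O(M^{-3}),\qquad\|\psi\|_\infty\le\frac C{sJ}.$$

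For an entry $S_i$ of $\mathcal S$, the variable $U-g_iS_i$ is independent of $S_i$. Taylor expansion about it, with (S.8), gives
$$\mathbb E\{S_i\mu(U)\}=g_i\mathbb E\mu'(U-g_iS_i)+O(g_i^2/s)=\kappa g_i+O(g_i^2/s).$$
Consequently $b=\mathbb E\{\psi(R)Z\}-\delta$ satisfies
$$\|b\|_F\le\|(\kappa\Gamma\Gamma^\top-I)\delta\|_F+C\|g\|_4^2/s\le CM^{-3}\theta^2\sqrt d\,\tau.$$

For unit $X$, let $V=\psi(R)\langle X,Z\rangle$. Conditioning on $Z$ and using (S.7),
$$\mathbb EV^2=J^{-1}\{1+O(M^{-3})\},\qquad\mathbb E|V|^l\le l!\,C^lJ^{-1}(sJ)^{2-l}\quad(l\ge3). \tag{S.10}$$
Also $(\mathbb EV)^2\le Cd\tau^2\le CM^{-6}/J$ and $m's^2J\ge M^6d$. The fourth-moment formula for independent sums now gives flatness, and the Berry–Esseen theorem gives the normal approximation. ∎

### S4. Information at small scales

**Lemma 4.** *(a) For every $F$, $J(s)\to I(F)\in(0,\infty]$ as $s\to0$ and $N\to\infty$.*

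*(b) If $F$ is log-concave, there is $s_0>0$ such that, for $s\le s_0$,*
$$cs^2\le H(s)\le Cs,\qquad H(ts)\ge ctH(s)\quad(1\le t\le s_0/s), \tag{S.11}$$
$$s^2J(s)\le CH(s),\qquad s^2J(s)\ge cH(s)\ \text{ if }s\ge N^{-3/2}\text{ and }N\text{ is large}, \tag{S.12}$$
$$\mathrm{KL}\{f(\cdot-u)\,\|\,f_s\}\le Cw(u)^3H(s). \tag{S.13}$$
*In particular, $cd/N\le s_N\le C\sqrt{d/N}$.*

*Proof.* (a) By Cauchy–Schwarz, $J(s)\le\int f_s'^2/f_s\le I(F)$. For the converse, $I(F)$ is the supremum of $\{\mathbb E\psi'(\varepsilon)\}^2/\mathbb E\psi(\varepsilon)^2$ over compactly supported $C^1$ functions with positive denominator (Huber, 1981, Section 4.4).

Fix such a $\psi$ and $h>0$. The functions $\psi(u+h\lfloor(x-u)/h\rfloor)$, $0\le u<h$, belong to $\mathcal F$ for large $N$. Their average over $u$ is $\bar\psi(x)=h^{-1}\int_{x-h}^x\psi$. Since $\mu'(0)$ is linear in the score,
$$\sqrt{J(s)}\ge\frac{|\mathbb E\bar\psi'(\varepsilon+s\eta)|}{\|\psi\|_s+h\|\psi'\|_\infty}.$$
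Let $s\to0$ and then $h\to0$.

(b) *A quantile form of $H$.* The function $\Psi=f\circ F^{-1}$ is bounded, positive and concave on $(0,1)$, so $\Psi(v)\ge(1-v)\Psi(u)$ for $u\le v$. For small $s$, it follows that $f\ge f(x)/4$ on the interval of length $s$ running from $x$ toward the median. Hence $f_s\ge cf$. Define
$$H_-(s)=\int_0^{1/2}\min\{1,s\Psi(u)/u\}^2du.$$
Define $H_+$ in the same way for $-\varepsilon$, and let $\bar H=\max(H_-,H_+)$. Both $H_-(s)$ and $H_+(s)$ are at least $cs^2$.

Split the integral at $1/(2t)$ and use $\Psi(u)\le2\Psi(tu)$ below that point. This gives $tH_-(s)\le4H_-(ts)+Ct^2s^2\le CH_-(ts)$, and likewise for $H_+$. Thus (S.11) will follow from $H\asymp\bar H$, with its upper bound obtained by taking $t=s_0/s$.

*The bound $H\le C\bar H$.* Let $\rho=f(x-s)/f(x)<1$, with $x$ at or below the median. Then $f\le2f(x)$ on $[x-s,x]$, and log-concavity gives $f\le\rho^if(x)$ to the left of $x-is$ for $i\ge1$. Hence $F(x)\le2sf(x)/(1-\rho)$, that is, $1-\rho\le2sf(x)/F(x)$. Since $\rho$ is nondecreasing in $x$, we also have $1-\rho\le Cs$ above the median.

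The region $\rho<1$ therefore contributes at most $\int f(1-\rho)_+^2\le CH_-(s)$ to $H(s)$. Reflection handles the other region.

*A score attaining $\bar H$.* By reflection, assume $\bar H(s)=H_-(s)$. For the integers $j\ge2$ with $2^{-j}\ge\bar H(s)/4$, put
$$x_j=F^{-1}(2^{-j}),\qquad\pi_j=\min\{1,s2^j\Psi(2^{-j})\},\qquad\Xi=\sum_j\pi_j^22^{-j}.$$
On $[2^{-j-1},2^{-j}]$, the integrand of $H_-$ is at most $16\pi_j^2$. The range below all these intervals contributes at most $\bar H/4$, and $[1/4,1/2]$ contributes at most $C\pi_2^2$. Thus $\Xi\ge c\bar H$.

Take $\psi=-\sum_j\pi_j1_{(-\infty,x_j]}$. Since $f_s\ge cf$, we have $s\mu'(0)=s\sum_j\pi_jf_s(x_j)\ge c\Xi$. For $2^{1-j}\le u\le1/2$,
$$F^{-1}(u)-x_j\ge\int_{u/2}^u\frac{dv}{\Psi(v)}\ge\frac u{4\Psi(u)},$$
and for $u>1/2$ the left side is at least $c$. Because $\mathbb E\eta^2<\infty$, Chebyshev's inequality gives
$$\mathbb P(\varepsilon+s\eta\le x_j)\le2^{1-j}+C\bar H\le C2^{-j}.$$
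It follows that
$$\|\psi\|_s^2\le C\sum_{i\le j}(\pi_i2^{-i/2})(\pi_j2^{-j/2})2^{-(j-i)/2}\le C\Xi.$$
Hence $s^2\mu'(0)^2/\|\psi\|_s^2\ge c\bar H(s)$. This score has at most $\log_2(C/s^2)$ cells, so it lies in $\mathcal F$ when $s\ge N^{-3/2}$ and $N$ is large.

*An upper bound for all scores.* By Prékopa's theorem, $1-H/2$ is even and log-concave. Thus $H(u)$ is nondecreasing in $|u|$, and the triangle inequality gives $H(u)\le w(u)^2H(s)$. Smoothing contracts Hellinger distance. For any bounded $\psi$, Cauchy–Schwarz and (S.7) therefore give
$$|\mu(u)-\mu(0)|\le Cw(u)^3\sqrt{H(s)}\,\|\psi\|_s.$$
Since $\mu'(0)=\int\{\mu(-u)-\mu(0)\}\chi_s'(u)\,du$, we obtain $s^2\mu'(0)^2\le CH(s)\|\psi\|_s^2$. Together with the previous two steps, this proves $H\asymp\bar H$ and (S.12).

*The divergence bound.* For densities $p$ and $p'$,
$$\mathrm{KL}(p\|p')\le C\{1+\log\|p/p'\|_\infty\}\int(\sqrt p-\sqrt{p'})^2$$
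(Birgé and Massart, 1998, Lemma 5). Here $f(x-u)\le Cw(u)^4f_s(x)$. By convexity, the squared Hellinger distance between $f(\cdot-u)$ and $f_s$ is at most $\mathbb EH(u-s\eta)\le Cw(u)^2H(s)$. This proves (S.13). ∎

### S5. Proofs of the upper bounds

*Proof of Theorem 1. The start.* Condition on the errors used in Step 2. With probability tending to one, their mean squares are at most $\sigma^2+1$ in all $K+2$ blocks. Each copy then has bias $(\Gamma\Gamma^\top-I)(\Theta-\widetilde\Theta)$, of norm $o(\tau_0)$, and a $Cn^{-1/2}$-flat fluctuation. Apply Lemma 2 with $\tau=2\tau_0$ and $\theta=d^{-1/4}$. The output is $(\tau_0,d^{-1/4})$-accurate with probability tending to one.

*The rounds.* On the events of Lemma 3(a), acceptance of round $j$ implies $m_jJ\tau^2\ge M^2j^2/2$, and rejection implies $m_jJ\tau^2\le2M^2j^2$. By Lemmas 2 and 3, the current estimate remains $(\tau,d^{-1/4})$-accurate throughout, except with probability
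$$C\sum_{j\le T}\{(Mj)^{-2}+N^{-1}\}=o(1).$$

All scales $s$ tend to zero, so $J\ge c$ by Lemma 4(a). Rejection of round $j$ therefore implies $\tau\le CMj^2/\sqrt n$. It also implies $s^2J\le CM^9j^4d/N$. For log-concave $F$, either $s\le s_N$, or (S.11) and (S.12) give $s\le CM^9j^4s_N$.

If $j$ is the last rejected round, then $j-1$ halvings follow it. If no round is rejected, the final level is at most $1/N$. Thus the final level satisfies
$$\tau\le CM/\sqrt n,\qquad\text{and}\qquad\tau\le CM^6s_N/\sqrt d\ \text{ if $F$ is log-concave}. \tag{S.14}$$
This argument applies to any starting level whose scale tends to zero, provided accuracy is maintained.

*The last step.* The scale in Step 4 is that of the last accepted round, if there is one. Otherwise $\tau=\tau_0$. In both cases $nJ\tau^2\ge cM^2$. Lemma 3 now gives $\widehat J/J\xrightarrow{p}1$ and, with probability tending to one, $\|b\|_F\le C\tau/M^3\le C\widehat\tau/M$. The errors of $Y_0,\dots,Y_K$ are $u$-flat with
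$$u=C\{(nJ)^{-1/2}+\tau/M^3\}\le C\min(\sqrt M\,\widehat\tau,\ \tau/M).$$
By (S.14), $\nu\le C\sqrt M\sqrt{\bar r/N}/\lambda$. Lemma 1(b) and Assumption 5 give $\|\Pi^*A\|_F/\phi\xrightarrow{p}1$ and $\langle A,e\rangle=o_p(\widehat\tau\phi)$.

Write
$$\widehat\Delta-\Delta=\Big\{\langle\Pi^*A,\xi\rangle+\frac{\tau}{M^2}\|\Pi^*A\|_F\,\xi_0\Big\}+\langle\Pi^*A,b\rangle-\langle A,e\rangle.$$
The last two terms are $o_p(\widehat{\mathrm{se}})$. Conditionally on all blocks but the last, $\Pi^*A$ is fixed. Lemma 3(b) then shows that the term in braces, divided by $\widehat{\mathrm{se}}$, is asymptotically standard normal. This proves (a).

Part (b) follows from Lemma 4(a), $N'/N\to1$ and $N\tau^2/M^4\le C/M$. For (c), the bound $nJ\tau^2\ge cM^2$ gives $\widehat\tau\le CM^{-3/2}\tau$, and (S.14) applies. ∎

*Proof of Corollary 1.* Take $C_\alpha=2z_{\alpha/4}M^5$. Suppose the claim fails for every large constant $M$. A diagonal choice then gives an admissible sequence $M\to\infty$ along which the probability is below $1-\alpha$ infinitely often. By Theorem 1, that probability tends to $1-\alpha/2$, a contradiction. ∎

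*Proof of Theorem 2. Initialization.* With probability tending to one, $\widetilde\Theta$ is $(\tau_0,1)$-accurate. In case (i), set $\tau_1=\tau_0$. In case (ii), first run Step 3 from $(\widetilde\Theta,\tau_0)$, replacing $\Pi Y$ by a best Frobenius approximation of $Y$ of rank at most $\boldsymbol r$. Take the output as the new pilot, and let $\tau_1$ be the final level.

In both cases, compute the bases from the pilot and omit Step 2. Run Steps 3 and 4 from the pilot at level $M^{10}T\tau_1$.

*The preliminary run in case (ii).* A best approximation has error at most $2\sup_X\langle X,b+\xi\rangle$, where $X$ ranges over unit tensors of rank at most $2\boldsymbol r$. For fixed $\epsilon$, this set has an $\epsilon$-net of size $e^{Cd}$ (Rauhut, Schneider and Stojanac, 2017, Lemma 2). The difference of two such tensors is a sum of $2^K$ orthogonal tensors of rank at most $2\boldsymbol r$. With $\epsilon=2^{-K-1}$, the supremum is therefore at most twice the maximum over the net.

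In an accepted round, (S.10) and Bernstein's inequality bound the error by
$$C\Big\{\|b\|_F+\sqrt{\frac d{m_jJ}}+\frac d{m_jsJ}\Big\}\le\frac{C\sqrt d\,\tau}M,$$
except with probability $e^{-d}$. Thus $(\tau,1)$-accuracy is maintained, and (S.14) bounds $\tau_1$. By (S.12), every accepted scale satisfies $H(s)>d/N$, and hence exceeds $s_N$. In both cases we conclude that
$$cM^{-3}\varrho_N\le\sqrt d\,\tau_1\le CM^6\varrho_N.$$

*The main run.* The pilot error is now $o(\lambda\wedge1)$. The starting scale tends to zero, and the starting level satisfies $\bar r\sqrt d\,\tau=o(\lambda)$. Lemmas 2 and 3 therefore apply, beginning with $\theta=1$. After $t$ accepted rounds, $\theta=\max(d^{-1/4},2^{1-2^t})$.

By (S.14), the final level is at most $CM^6\varrho_N/\sqrt d$. Hence $2^t\ge cMT\ge T$, and the run ends with $\theta=d^{-1/4}$. The last step of the proof of Theorem 1 now applies, with $\nu\le CM^5\sqrt{\bar r/d}\,\varrho_N/\lambda$. ∎

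### S6. Proof of Theorem 3

Whiten with the true $\Sigma$, so that $\mathbb EZZ^\top=I$ and $\phi=\|P_{\mathbb T}A\|_F$. Write $\Theta=G\times_kU_k$ and $\mathrm{Mat}_k(\Theta)=U_k\Lambda_kV_k^\top$.

(a) The unit tensor $X=P_{\mathbb T}A/\phi$ has the form
$$X=\dot G\times_kU_k+\sum_kG\times_k\dot U_k\times_{j\ne k}U_j,\qquad U_k^\top\dot U_k=0.$$
The summands are orthogonal. Hence $\|\dot G\|_F\le1$, $\|G\times_k\dot U_k\|_F\le1$ for each single mode $k$, and $\|\dot U_k\|\le C/\lambda$.

Let $\Theta_t=(G+t\dot G)\times_k(U_k+t\dot U_k)$, where $t=h/\sqrt{NI(F)}$ and $h$ is fixed. Consider a term of $\Theta_t-\Theta-tX$ that contains $\dot U_k$ exactly for $k\in S$. Its norm is at most $C|t|(|t|/\lambda)^{\max(|S|-1,1)}$, and its other factors are the $U_k$. By Assumptions 4 and 5,
$$\|\Theta_t-\Theta-tX\|_F=o(N^{-1/2}),\qquad\langle A,\Theta_t-\Theta\rangle=t\phi\{1+o(1)\}.$$
Since $d\to\infty$, the tensor $\Theta_t$ eventually lies in the stated neighborhood.

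The squared Hellinger distance between shifts of $F$ by $a$ and $b$ is at most $I(F)(a-b)^2/4$. The data laws under $\Theta_t$ and $\Theta+tX$ therefore merge in total variation. The latter form a scalar regression whose covariate $\langle Z,X\rangle$ has variance one and bounded fourth moment. This family is locally asymptotically normal with unit information for $h$. The Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), with loss $1\{|x|>z\}$, proves (a).

(b) *A large flat submodel.* Let $u_i$ and $v_i$ be the columns of $U_k$ and $V_k$. If $r_k\ge2$, split $\{1,\dots,r_k\}$ into two nearly equal parts. For either part $\mathcal I$, consider the space $\mathcal E$ of tensors with $k$th unfolding
$$\sum_{i\in\mathcal I}u_ib_i^\top+\sum_{i\notin\mathcal I}w_iv_i^\top,\qquad b_i\in\operatorname{span}(U_{-k}),\quad U_k^\top w_i=0.$$
Its dimension lies between $\{r_*+r_k(p_k-r_k)\}/3$ and $\mathrm{df}$. If $r_k=1$, use instead the space of unfoldings $wv_1^\top$ with $w\in\mathbb R^{p_k}$.

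In each case, $\Theta+\mathcal E$ consists of tensors of rank at most $\boldsymbol r$. By balance, $m:=\dim\mathcal E\asymp d$. Each of the $K+1$ orthogonal components of $\mathbb T$ in (S.2) lies in one of these spaces or in the orthogonal sum of two. We may thus choose $\mathcal E$ with $\|P_{\mathcal E}A\|_F\ge c\phi$.

*Information per coordinate.* Take an orthonormal basis of $\mathcal E$ whose first element is parallel to $P_{\mathcal E}A$. Let $s=s_N/2$, and draw the parameter as $\Theta+\vartheta$ with $\vartheta\sim N(0,s^2I_m/m)$. It lies in the stated neighborhood with probability tending to one.

Write $\mathrm{MI}$ for mutual information and $\mathcal D$ for the data. Mutual information is at most the average divergence from any fixed law. Choose the law with parameter $\Theta$ and error density $f_s$. Then (S.13) gives
$$\mathrm{MI}(\vartheta;\mathcal D)\le CNH(s)\,\mathbb E\,w(\langle Z,\vartheta\rangle)^3\le Cd.$$
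The coordinates of $\vartheta$ are independent, so $\sum_i\mathrm{MI}(\vartheta_i;\mathcal D)\le\mathrm{MI}(\vartheta;\mathcal D)$. The summands are equal, by rotation invariance of the Gaussian design. Hence $\mathrm{MI}(\vartheta_1;\mathcal D)\le C$.

Let $B$ be the event that the estimation error is at most $c_\beta\phi s_N/\sqrt d$. On $B$, the coordinate $\vartheta_1$ lies in a data-dependent interval of length at most $Cc_\beta s/\sqrt m$. If $\vartheta_1$ and $\mathcal D$ were independent, this would have probability at most $Cc_\beta$. The data-processing inequality therefore gives
$$\mathbb P(B)\le\frac{C+\log2}{\log\{1/(Cc_\beta)\}}.$$
The right side is at most $\beta$ for small $c_\beta$. Bounding the supremum from below by the prior average completes the proof. ∎
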